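# Advice for Concurrent Parameterized Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a concurrent parameterized game, Eve must reach a target without knowing how many opponents she faces. Bertrand, Bouyer and Staquet compute the antichain of the maximal sets of opponent numbers against which she wins. We ask how many of these sets are needed to cover all numbers. Equivalently, how many bits must Eve be told about the number of her opponents before the play starts?

For semilinear constraints, where winning without advice is PSPACE-complete, we show that deciding whether one bit suffices is NEXP-complete, even on deterministic acyclic arenas. We then study approximation for these constraints. On deterministic arenas with $m$ edges, the number of bits can be approximated in polynomial space with additive error $\log m+O(1)$, while error $(1-\varepsilon)\log m$ is NEXP-hard for every $\varepsilon>0$. On non-deterministic arenas, it is NEXP-hard to distinguish one bit from more than $m^\delta$ bits, for some $\delta>0$, although $m$ bits suffice whenever any advice does. We also settle the exact problem for intervals and for finite unions of intervals.

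## 1 Introduction

**Concurrent parameterized games.** Parameterized verification seeks guarantees that hold for every size of a system. Concurrent parameterized games [7] bring this requirement to games on graphs. Eve plays against $k$ opponents, where $k$ is fixed but hidden from her. Each edge carries a constraint on $k$, so she learns about $k$ by watching the play. She wins if a single strategy reaches the target for all $k$.

Eve often loses only for lack of information. Bertrand, Bouyer and Staquet [8] compute, at each vertex, the antichain of the maximal sets $K$ such that she wins when promised that $k\in K$. This antichain lists the facts about $k$ that would be enough for her.

**Advice.** We ask how much she has to be told. Suppose that an advisor who knows $k$ sends her a message before the play. One may think of a few configuration bits, set when a system is deployed, that select one of several controllers. Then $b$ bits suffice exactly when $2^b$ elements of the antichain cover the positive integers. Deciding the winner is the case $b=0$.

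**Contributions.** We first determine the complexity of the exact problem (Theorem 3.1). Every entry below is a completeness result.

| Constraints | Arenas | No advice [7] | One bit, or a given number of messages |
|---|---|---|---|
| intervals | deterministic or not | PTIME | NP |
| finite unions of intervals | deterministic | NP | NP |
| finite unions of intervals | non-deterministic | PSPACE | PSPACE |
| semilinear sets | deterministic or not | PSPACE | NEXP |

The jump in the last row has a simple cause. The two strategies selected by one bit may examine different parts of $k$. They then behave like two provers who cannot communicate.

Our main results concern approximation, for semilinear constraints and arenas with $m$ edges.

- On deterministic arenas there is a sharp threshold. The number of bits can be computed in polynomial space up to an additive error of $\lceil\log m\rceil+7$ (Theorem 4.1). For every $\varepsilon\in(0,1)$, distinguishing at most one bit from more than $(1-\varepsilon)\log m$ bits is NEXP-hard (Theorem 4.5).
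- On non-deterministic arenas the gap is exponentially wider. For some $\delta>0$, distinguishing at most one bit from more than $m^\delta$ bits is NEXP-hard (Theorem 5.1).

The algorithm evaluates a smoothed version of the game under a varying weighting of the numbers $k$. It never builds the antichain, which can be doubly exponential. The matching lower bound rests on a gadget that stores a list of $g$ words inside $k$ with almost linearly many edges in $g$. For non-deterministic arenas, we show that Eve's knowledge can serve as a memory that the advisor cannot disable.

**Related work.** The closest works are [7, 8], which do not consider covers. Asta and Avni [4] study games against an opponent taken from an explicit list, and compute winning and optimal mixed strategies. Andriushchenko et al. [1] give heuristics for covering a family of Markov decision processes by few memoryless policies. Lutz et al. [17] minimize regret with a bounded number of such policies, which is NP-hard already for one policy. In coverage games [13], several agents share a list of objectives. To our knowledge, the amount of advice needed in parameterized games has not been studied. Measuring missing information in bits is common in distributed computing [10].

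We borrow several techniques. The link between private information and NEXP goes back to Peterson and Reif [18], and the encoding of bits by residues to Stockmeyer and Meyer [20]. Reductions from multi-prover games to set cover are due to Lund and Yannakakis [16] and Feige [9]. Our algorithm adapts the parallel weight updates of Luby and Nisan [15] and Young [21] to a linear program with doubly exponentially many constraints. It uses the classical comparison between fractional and integral covers [14]. Finally, Theorem 5.1 is a succinct counterpart of hardness results for coloring 2-colorable hypergraphs [11, 12]. We do not use those results, since the alternation available in a game allows a short direct proof from the PCP theorem.

## 2 Concurrent Parameterized Games with Advice

We write $\mathbb N_{>0}$ for the positive integers and $[i,j]$ for intervals of integers. Logarithms are in base two. Arenas are defined as in [8].

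**Definition 2.1 (Parameterized arena).** An arena has a finite set $V$ of vertices, a finite set $\Sigma$ of actions, and a *constraint* $\nabla(v,a,v')\subseteq\mathbb N_{>0}$ for all $v,v'\in V$ and $a\in\Sigma$. A triple with a non-empty constraint is an *edge*. Action $a$ is *enabled* at $v$ if some $(v,a,v')$ is an edge. In that case, the sets $\nabla(v,a,v')$, for $v'\in V$, must cover $\mathbb N_{>0}$. The arena is *deterministic* if they always partition it.

A game $\mathcal G$ is an arena with an initial vertex $v_0$ and a target $t$. We assume that every vertex has an enabled action and that $t$ is absorbing. Our constructions also use an absorbing losing vertex $\bot$. We call an arena *acyclic* if its only cycles are the loops on $t$ and $\bot$. Throughout, $m$ is the number of edges.

Constraints are intervals, finite unions of intervals, or semilinear sets. The latter are finite unions of progressions $\{c+jp\mid j\ge0\}$, with offset $c\geq 1$ and period $p\ge0$. Constants are written in binary.

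A path from $v_0$ is a *$k$-history* if it is finite and $k$ satisfies the constraints of all its edges. Infinite such paths are *$k$-plays*. A *strategy* maps each finite path from $v_0$ to an action enabled at its last vertex. It *beats* $k$ if all $k$-plays compatible with it visit $t$. A set $K\subseteq\mathbb N_{>0}$ is *winning* if one strategy beats all its elements. The maximal winning sets form the antichain that [8] computes at $v_0$.

**Definition 2.2 (Advice).** The *cover number* $\chi(\mathcal G)$ is the least number of winning sets whose union is $\mathbb N_{>0}$, or $\infty$ if there is no such cover. The *advice complexity* is $\mathrm{adv}(\mathcal G)=\lceil\log\chi(\mathcal G)\rceil$.

**Example 2.3.** Consider the benchmark D-NW-2 of [8], with parameter $r$. At $v_0$, action $a$ reaches $t$ if $k>r$ and loses otherwise. For $i\le r$, action $b_i$ starts a detour that reaches $t$ if $k=i$, returns to $v_0$ if $k<i$, and loses if $k>i$. The maximal winning sets are $[1,r]$, won by playing $b_r,\dots,b_1$, and its complement. So Eve loses, but one bit of advice suffices.

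Two numbers are *equivalent* if they satisfy the same constraints. Equivalent numbers are beaten by the same strategies. There are at most $2^m$ classes, hence
$$\chi(\mathcal G)\le2^m\quad\text{or}\quad\chi(\mathcal G)=\infty .$$
For semilinear constraints, let $N$ be the largest offset plus the product of the non-zero periods. Then $N\ge2$ has polynomially many bits, and every class meets $[1,N]$.

**Knowledge game.** In the knowledge game [7], Eve picks an enabled action $a$ from a position $(v,K)$. Her adversary, Adam, moves to some $(v',K\cap\nabla(v,a,v'))$ with a non-empty second component. Eve wants to reach the vertex $t$.

**Lemma 2.4.** *A non-empty set $K$ is winning if and only if Eve wins the knowledge game from $(v_0,K)$. In that case, some strategy reaches $t$ within $D=|V|(m+1)$ steps for all $k\in K$.*

*Proof.* Crossing an edge for a second time does not change the knowledge. So at most $|V|2^m$ positions are reachable, and the knowledge changes at most $m$ times along a path. The infinite paths from $(v_0,K)$ therefore correspond exactly to the $k$-plays with $k\in K$, which gives the equivalence. A positional winning strategy repeats no position before reaching $t$, which gives the bound. ∎

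**Numbers as assignments.** Say that the $j$-th *bit* of $k$ is $1$ if the $j$-th prime divides $k$. By the Chinese remainder theorem, every assignment of finitely many bits is realized by some $k$. A condition on at most three of the first $\nu$ bits is periodic, with a period polynomial in $\nu$. It is thus a semilinear constraint of polynomial size, even in unary. An arena can *reveal* a bit, by branching to one of two vertices according to its value and then merging the two branches.

**Example 2.5.** Consider the deterministic arena that reveals $\ell$ bits and then asks Eve to guess the next one. It has $O(\ell)$ edges. There is one maximal winning set for each function $\{0,1\}^\ell\to\{0,1\}$, so the antichain has $2^{2^\ell}$ elements. Two of them cover $\mathbb N_{>0}$.

## 3 The complexity of advice

The *advice problem* asks, given $\mathcal G$ and $c$ in binary, whether $\chi(\mathcal G)\le c$. The *one-bit problem* is the case $c=2$.

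**Theorem 3.1.** *The advice problem and the one-bit problem are*

1. *NP-complete for intervals, on deterministic as well as on arbitrary arenas;*
2. *NP-complete for finite unions of intervals on deterministic arenas;*
3. *PSPACE-complete for finite unions of intervals on arbitrary arenas;*
4. *NEXP-complete for semilinear sets, on deterministic as well as on arbitrary arenas.*

*Proof.* Items 1 to 3 are proved in Appendix A. For the upper bound in item 4, guess a partition of $[1,N]$ into at most $c$ sets. By Lemma 2.4, each can be checked to be winning in exponential time. The lower bound follows from Theorem 4.5. ∎

Our NEXP lower bounds use the PCP theorem for NEXP [5, 3], in the following form (see [2, Chapter 11]).

**Theorem 3.2 (PCP theorem).** *For every $L\in\mathrm{NEXP}$, there are a constant $q$ and a polynomial-time verifier as follows. On input $\xi$ and a random string $r\in\{0,1\}^\rho$ of polynomial length, the verifier computes positions $u_1(r),\dots,u_q(r)$ and a set $\mathrm{Acc}(r)\subseteq\{0,1\}^q$. A proof $w$ assigns a bit to each position, and is accepted on $r$ if*
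$$w[r]:=(w(u_1(r)),\dots,w(u_q(r)))\in\mathrm{Acc}(r).$$
*If $\xi\in L$, some proof is accepted on every $r$. If $\xi\notin L$, every proof is accepted on at most half of the strings $r$.*

Using dummy positions, we may assume that the $q$ positions are distinct and that $q$ is a power of two. From now on, we fix an NEXP-complete language $L$ and such a verifier.

## 4 A sharp threshold for deterministic arenas

We first give the approximation algorithm, and then show that its error is optimal up to a factor $1+o(1)$, unless PSPACE = NEXP.

**Theorem 4.1.** *There is a polynomial-space algorithm that, given a deterministic game with semilinear constraints, reports whether $\mathrm{adv}(\mathcal G)$ is finite. If so, it outputs an integer $b$ with*
$$\mathrm{adv}(\mathcal G)\le b\le\mathrm{adv}(\mathcal G)+\lceil\log m\rceil+7 .$$

### 4.1 A smoothed value

Give each $k\in[1,N]$ a weight $\mu_k>0$, and write $|\mu|$ for the total weight. Let $\mathrm{opt}(\mu)$ be the largest weight of a set that some strategy beats within $D$ steps. By Lemma 2.4, every winning subset of $[1,N]$ has weight at most $\mathrm{opt}(\mu)$. Hence
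$$\chi(\mathcal G)\ge|\mu|/\mathrm{opt}(\mu).\tag{1}$$

A *leaf* is a path $h$ of length $D$ that ends in $t$ and for which
$$K(h)=\{k\in[1,N]\mid h\text{ is a }k\text{-history}\}$$
is non-empty. If there is no leaf, then $\chi(\mathcal G)=\infty$, so assume that there is one. Consider the tree of all prefixes of leaves, including the prefixes $ha$ that end with an action.

Let $p=D|\Sigma|$ and $\eta=1/(pD)$. Note that $|\Sigma|^{D/p}\le2$. Define $F(h)=\sum_{k\in K(h)}\mu_k$ on leaves. On the other nodes, with sums ranging over children in the tree, define
$$F(ha)=\sum_{v}F(hav),\qquad F(h)=\Big(\sum_aF(ha)^p\Big)^{1/p}.$$
All these values are positive, and are smooth, monotone and homogeneous functions of $\mu$. Let $\Phi(\mu)$ be the value at the root. By the chain rule, its partial derivative in $\mu_k$ is
$$\gamma_k(\mu)=\sum_{\text{leaves }h:\ k\in K(h)}\ \prod_{j=0}^{D-1}\left(\frac{F(h_ja_j)}{F(h_j)}\right)^{p-1},\tag{2}$$
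where $h_j$ is the prefix of $h$ with $j$ edges and $a_j$ is the next action of $h$.

**Lemma 4.2.** *The following facts hold.*

1. $\mathrm{opt}(\mu)\le\Phi(\mu)\le2\,\mathrm{opt}(\mu)$.
2. *If $\mu\le\mu'\le(1+\eta)\mu$ componentwise, then $\gamma_k(\mu')\le3\gamma_k(\mu)$ for all $k$.*
3. *Some probability distribution on strategies beats each $k\in[1,N]$ with probability at least $\gamma_k(\mu)/2$.*

*Proof.* By determinism, the leaves compatible with a given strategy have disjoint sets $K(h)$. So $\mathrm{opt}(\mu)$ satisfies the recursion for $F$ with maxima in place of $p$-norms. Each $p$-norm lies between the maximum and $|\Sigma|^{1/p}$ times the maximum, and there are $D$ levels. This proves item 1.

Passing from $\mu$ to $\mu'$ multiplies every value of $F$ by a factor between $1$ and $1+\eta$. Each product in (2) thus grows by a factor of at most $(1+\eta)^{pD}\le3$. This proves item 2.

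For item 3, choose independently at each inner node $h$ an action $a$ with probability proportional to $y_a^{p-1}$, where $y_a=F(ha)/F(h)$. Outside the tree, play arbitrarily. Since $\sum_ay_a^p=1$, Hölder's inequality gives $\sum_ay_a^{p-1}\le|\Sigma|^{1/p}$. The resulting strategy is therefore compatible with a given leaf with probability at least half the corresponding product in (2). A strategy has a unique $k$-play. So these events are disjoint for the leaves with $k\in K(h)$, and each of them implies that $k$ is beaten. ∎

### 4.2 An algorithm in polynomial space

Let $\theta=2^{-i}$ with $0\le i\le m+4$, and let $R=2pD\lceil\log(N/\theta)\rceil$. The procedure $\mathrm{Test}(\theta)$ raises the weight of the numbers that are rarely beaten. It starts with $\mu^0_k=1$ for all $k$. In each round $j=0,\dots,R-1$, it does the following:

- for each $k\in[1,N]$, compute an estimate of $\gamma_k(\mu^j)$ that is correct within a factor of $2$;
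- *mark* $k$ if this estimate is at most $\theta$;
- obtain $\mu^{j+1}$ by multiplying the weights of the marked numbers by $1+\eta$.

It rejects if some $k$ is marked in at least $R/2$ rounds, and accepts otherwise.

**Lemma 4.3.** *If $\mathrm{Test}(\theta)$ rejects, then $\chi(\mathcal G)\ge1/(8\theta)$. If it accepts, then $\chi(\mathcal G)\le8m/\theta$.*

*Proof.* Suppose that it rejects. Since $(1+\eta)^{1/\eta}\ge2$, we have $|\mu^R|\ge(1+\eta)^{R/2}\ge N/\theta$. A number marked in round $j$ satisfies $\gamma_k(\mu^j)\le2\theta$. By Lemma 4.2, $\gamma_k\le6\theta$ on the whole segment from $\mu^j$ to $\mu^{j+1}$. Only marked weights change, so
$$\Phi(\mu^{j+1})-\Phi(\mu^j)\le6\theta\,(|\mu^{j+1}|-|\mu^j|).$$
Summing over the rounds and using $\Phi(\mu^0)\le2N$ gives
$$\mathrm{opt}(\mu^R)\le\Phi(\mu^R)\le2N+6\theta|\mu^R|\le8\theta|\mu^R|.$$
We conclude by (1).

Suppose now that it accepts. Every $k$ then satisfies $\gamma_k(\mu^j)\ge\theta/2$ in more than half of the rounds. Pick a round uniformly, and draw a strategy as in Lemma 4.2. It beats each $k$ with probability at least $\theta/8$. If we draw $8m/\theta$ strategies independently, a given equivalence class is missed with probability at most $e^{-m}<2^{-m}$. Some draw therefore covers all classes. ∎

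The weight vectors have exponential length, but they can be recomputed on demand because there are only polynomially many rounds. The next lemma is proved in Appendix B.

**Lemma 4.4.** *$\mathrm{Test}(\theta)$ can be implemented in polynomial space.*

*Proof of Theorem 4.1.* Run $\mathrm{Test}(2^{-i})$ for $i=0,\dots,m+4$. If all runs reject, then $\chi(\mathcal G)>2^m$, so it is infinite. Otherwise, let $i$ be the first accepting index. Lemma 4.3 gives $2^{i-4}\le\chi(\mathcal G)\le8m2^i$, the lower bound being trivial if $i=0$. Output $b=i+3+\lceil\log m\rceil$. ∎

### 4.3 Two strategies as two provers

**Theorem 4.5.** *For every $\varepsilon\in(0,1)$, it is NEXP-hard to distinguish $\chi(\mathcal G)\le2$ from $\chi(\mathcal G)>m^{1-\varepsilon}$, on deterministic acyclic games with semilinear constraints. The same holds if constants are written in unary.*

Fix an input $\xi$ and a power of two $g\ge2$. We build a game with $\chi\le2$ if $\xi\in L$, and $\chi>g$ otherwise.

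**The provers.** The verifier of Theorem 3.2 gives the usual two-prover game. The first prover receives $r$ and answers an element of $\mathrm{Acc}(r)$. The second receives $u_i(r)$, for a random $i$, and answers a bit. They win if this bit is the $i$-th component of the first answer. The value is $1$ if $\xi\in L$, and at most $1-1/(2q)$ otherwise.

By Raz's theorem [19], repeating a game of value at most $1-1/(2q)$ with at most $2^q$ answers $\tau$ times in parallel gives value $2^{-\Omega(\tau)}$, with a constant depending only on $q$. Take $\tau=O(\log g)$ large enough. We obtain circuits $\mathrm{ask}_1,\mathrm{ask}_2,\mathrm{key}_1,\mathrm{key}_2$, computable in time polynomial in $|\xi|$ and $\log g$, that describe the following game.

- A random string $r$ is drawn. Prover $i$ receives $\mathrm{ask}_i(r)$ and answers $a_i$. After padding, all these strings have the same length $\lambda$.
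- The pair $(a_1,a_2)$ is accepted if $\mathrm{key}_1(r,a_1)=\mathrm{key}_2(r,a_2)$.
- The value is $1$ if $\xi\in L$, and less than $1/g^2$ otherwise.

Here a key consists of the $\tau$ bits being compared, and an illegal answer of the first prover gets a reserved key.

**Tables.** The number $k$ will contain a list of at most $g$ answers for each prover. We store these lists so that an arena can test membership with few edges.

Take Batcher's sorting network [6] on $2g$ wires, which has $O(g\log^2g)$ comparators. Replace each comparator by a switch controlled by one bit. A *setting* $s$ of all switches defines a permutation $\Pi_s$ of $[1,2g]$. Any set of at most $g$ wires is mapped into $[1,g]$ by some setting: sort the input that is $0$ on these wires and $1$ elsewhere, and record the exchanges.

A *table* is a sequence $T=(s_1,\dots,s_\lambda)$ of settings. It *lists* the word $\beta_1\cdots\beta_\lambda\in\{0,1\}^\lambda$ if the sequence
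$$\omega_0=1,\qquad\omega_j=\Pi_{s_j}(\omega_{j-1}+\beta_jg)$$
stays in $[1,g]$ up to $j=\lambda$. Let $A(T)$ be the set of listed words. By induction on $j$, distinct surviving prefixes of length $j$ have distinct values $\omega_j$. Hence $|A(T)|\le g$.

A tuple $(r,x_1,x_2,T_1,T_2)$ is a *conflict* if $x_i=\mathrm{ask}_i(r)$ for both $i$, and no pair in $A(T_1)\times A(T_2)$ is accepted on $r$.

**Lemma 4.6.** *One can construct in polynomial time in $|\xi|$ and $g$ a 3-CNF formula $\varphi$, with $g\cdot\mathrm{poly}(|\xi|,\log g)$ variables and clauses, whose satisfying assignments project exactly onto the conflicts.*

*Proof.* A circuit computes $A(T_i)$ by keeping on each of $g$ wires either a surviving prefix or a blank. At level $j$, it extends each prefix in both ways, routes the $2g$ records according to $s_j$, and keeps the first $g$.

It then replaces each word $a\in A(T_i)$ by the record $(\mathrm{key}_i(r,a),i)$, and sorts the $2g$ records with blanks last. An accepted pair exists if and only if two adjacent non-blank records have the same key and different indices. The circuit also checks $x_1$ and $x_2$. It has size $g\cdot\mathrm{poly}(|\xi|,\log g)$, and one extra variable per gate turns it into $\varphi$. ∎

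**The arena.** Identify the variables of $\varphi$ with the first bits of $k$. Thus $k$ determines $r$, $x_1$, $x_2$, $T_1$ and $T_2$. A play has four phases.

1. For each clause of $\varphi$ in turn, the numbers that falsify it go to $t$, and the others continue.
2. Eve chooses a side $i\in\{1,2\}$.
3. The arena reveals $x_i$.
4. The play enters wire $1$ and goes through $\lambda$ levels. At level $j$, from wire $\omega\le g$, Eve chooses a bit $\beta_j$ and moves to wire $\omega+\beta_jg$. The play then follows this wire through the network, with the switches set according to the $j$-th setting of $T_i$. If it exits on a wire above $g$, it goes to $t$. If it exits the last level on a wire in $[1,g]$, it goes to $\bot$.

In phase 4, one vertex per side, level, switch and incoming wire suffices, and it has two outgoing edges. The arena is deterministic and acyclic, and
$$g\le m\le g\cdot\mathrm{poly}(|\xi|,\log g).$$
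Each constraint depends on at most three bits.

*Proof of Theorem 4.5.* Suppose that $\xi\in L$, and fix provers that always win. Let $\sigma_i$ choose side $i$ and play, bit by bit, the answer $a_i$ of prover $i$ to $x_i$. If $k$ falsifies $\varphi$, both strategies beat it. Otherwise $k$ encodes a conflict. Since $(a_1,a_2)$ is accepted, $a_i\notin A(T_i)$ for some $i$, and $\sigma_i$ beats $k$. So $\chi(\mathcal G)\le2$.

Suppose that $\xi\notin L$, and consider any $g$ strategies. There is a single path through phase 1, so each of them chooses a fixed side.

For a side $i$ and a question $x$, we define a table $T_i(x)$ level by level. Once $x$ and the first $j-1$ settings are fixed, so is the path followed by each strategy of side $i$ up to level $j$, and so is its $j$-th bit. These strategies enter at most $g$ wires. Let the $j$-th setting route all of these wires into $[1,g]$. By construction, every strategy of side $i$ reaches $\bot$ against every $k$ that satisfies $\varphi$ and has $x_i=x$ and $T_i=T_i(x)$.

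Now let prover $i$ answer question $x$ with a uniformly random element of $A(T_i(x))$, or arbitrarily if this set is empty. If for every $r$ the two lists contained an accepted pair, the provers would win with probability at least $1/g^2$. So for some $r$, with $x_i=\mathrm{ask}_i(r)$, the tuple $(r,x_1,x_2,T_1(x_1),T_2(x_2))$ is a conflict. Some $k$ satisfies $\varphi$ and encodes this tuple, and none of the $g$ strategies beats it. So $\chi(\mathcal G)>g$.

Finally, let $g$ be the least power of two above $|\xi|^C$. If the constant $C$ is large enough in terms of $\varepsilon$, then $g\ge m^{1-\varepsilon}\ge2$ for all sufficiently long $\xi$. The reduction takes polynomial time. ∎

## 5 A polynomial gap for non-deterministic arenas

Non-determinism lets Adam choose among several tests on the same set of numbers. This makes advice much harder to estimate.

**Theorem 5.1.** *There is $\delta>0$ such that it is NEXP-hard to distinguish $\mathrm{adv}(\mathcal G)\le1$ from $\mathrm{adv}(\mathcal G)>m^\delta$, on acyclic games with semilinear constraints. The same holds if constants are written in unary.*

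We first show that arenas can express a general class of covering problems, and then exhibit a hard problem in this class.

### 5.1 From quantified tests to arenas

**Definition 5.2 (Quantified test).** A *quantified test* on sets $X\subseteq\{0,1\}^\ell$ is a condition
$$\Psi(X)=\mathsf Q_1y_1\cdots\mathsf Q_sy_s\ \ C\big(y,[z\notin X]\big).$$
Here the $\mathsf Q_i$ are quantifiers, the $y_i$ are Boolean variables, and $z$ consists of the last $\ell$ of them. The circuit $C$ has AND and OR gates. Its inputs are literals $[y_i=\beta]$ and the special input $[z\notin X]$.

The sets that satisfy $\Psi$ are closed under taking subsets. Let $\chi(\Psi)$ be the least number of them that cover $\{0,1\}^\ell$.

An arena of polynomial size cannot store $y$ in its vertices. We store it in Eve's knowledge instead, by removing one class of numbers for each variable. The advisor could defeat this memory by telling Eve that some class is empty. We prevent this by letting Adam choose among many partitions into classes.

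**Lemma 5.3.** *From a quantified test $\Psi$, one can construct in polynomial time an acyclic game $\mathcal G$, with semilinear constraints in unary, such that for all $c\le2^\ell$,*
$$\chi(\mathcal G)\le c\iff\chi(\Psi)\le c .$$

*Proof.* Let $M=2s+1$ and $d=M\ell$. Take the first $\ell+d$ primes $p_1,\dots,p_{\ell+d}$ above $M$. To each $k$ associate a point $x(k)\in\{0,1\}^\ell$ and a tag $\tau(k)\in\mathbb Z_M^d$, by
$$x(k)_j=[\,p_j\text{ divides }k\,],\qquad\tau(k)_j=(k\bmod p_{\ell+j})\bmod M .$$
Every pair of a point and a tag is realized by some $k$. Name the $2s$ non-zero elements of $\mathbb Z_M$ by the pairs $(i,\beta)\in[1,s]\times\{0,1\}$.

**The arena.** A choice of Eve is a choice of action. A choice of Adam is a single action with several edges, all with constraint $\mathbb N_{>0}$.

1. Adam chooses $(j,o)\in[1,d]\times\mathbb Z_M$, which is remembered in the vertex. The *cell* of $k$ is then $\tau(k)_j-o$.
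2. For $i=1,\dots,s$, the value $\beta$ of $y_i$ is chosen by Eve if $\mathsf Q_i=\exists$, and by Adam otherwise. The numbers in cell $(i,\beta)$ are then *released*, that is, sent to $t$. If $y_i$ is the $e$-th variable of $z$, the numbers in cell $0$ with $x(k)_e\ne\beta$ are released too. All other numbers continue.
3. The players walk down $C$ from its output. Eve chooses at OR gates and Adam at AND gates.
4. At the input $[y_i=\beta]$, cell $(i,\beta)$ goes to $\bot$. At the special input, cell $0$ goes to $\bot$. In both cases, all other numbers go to $t$.

Each constraint depends on residues modulo at most two of the primes, so the arena has polynomial size.

**From a cover for $\Psi$ to a cover for $\mathcal G$.** Let $X$ satisfy $\Psi$. We show that $\{k\mid x(k)\in X\}$ is winning. Eve follows a winning strategy in the evaluation game of $\Psi(X)$, so phase 3 ends at a true input. If this input is $[y_i=\beta]$, then cell $(i,\beta)$ has been released. If it is the special input, then $z\notin X$, while every unreleased number of cell $0$ has $x(k)=z$. In both cases, no $k$ with $x(k)\in X$ reaches $\bot$. Hence $\chi(\mathcal G)\le\chi(\Psi)$.

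**From a cover for $\mathcal G$ to a cover for $\Psi$.** We first claim the following. If a winning set $K$ meets every cell for the choice $(j,o)$, then
$$X_{j,o}(K)=\{x(k)\mid k\in K\text{ lies in cell }0\}$$
satisfies $\Psi$.

Assume it does not, and fix any strategy of Eve. Consider the path on which Adam chooses $(j,o)$, follows a falsifying strategy, and never takes a releasing edge. It ends at a false input.

- If this input is $[y_i=\beta]$, then cell $(i,\beta)$ was never released. It contains some $k\in K$.
- If it is the special input, then $z\in X_{j,o}(K)$. Some $k\in K$ in cell $0$ has $x(k)=z$, and was never released.

In both cases the path extends to a $k$-play that reaches $\bot$. So $K$ is not winning, which proves the claim.

Now let $K_1,\dots,K_c$ be winning sets that cover $\mathbb N_{>0}$, with $c\le2^\ell$. Call $K_i$ *full* if, on some coordinate, the tags of its elements take all $M$ values. The tags of a set that is not full form a fraction at most $(1-1/M)^d<2^{-\ell}$ of $\mathbb Z_M^d$. Some tag $\tau^*$ therefore occurs in full sets only.

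For each full $K_i$, let
$$X_i=\{x(k)\mid k\in K_i,\ \tau(k)=\tau^*\}.$$
These sets cover $\{0,1\}^\ell$. Let $j$ be a coordinate that makes $K_i$ full, and let $o=\tau^*_j$. Then $K_i$ meets every cell for $(j,o)$, and $X_i\subseteq X_{j,o}(K_i)$. By the claim, $X_i$ satisfies $\Psi$. Hence $\chi(\Psi)\le c$. ∎

### 5.2 A test with no dense solution

Fix an input $\xi$ and an integer $b\ge1$. Let $B=8(b+1)$ and $H=q^2B$. A *point* is a tuple $x=(r_1,\dots,r_B,\Lambda)$, where the $r_j$ are random strings of the verifier of Theorem 3.2 and $\Lambda\in\mathbb F_2^{B\times q}$. Points thus have $\ell=B(\rho+q)$ bits. Each point defines a linear form on proofs, over $\mathbb F_2$:
$$f_x(w)=\sum_{j=1}^B\sum_{i=1}^q\Lambda_{j,i}\,w(u_i(r_j)).$$
The intended bit of advice is $f_x(w)$, for a correct proof $w$.

Let $\Psi(X)$ be the following condition. For every set $I$ of at most $b+1$ positions, there are bits $\beta$ and $(\alpha_u)_{u\in I}$ such that, for every $r$ and all $x^1,\dots,x^H\in X$, the linear system
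$$w(u)=\alpha_u\quad(u\in I),\qquad f_{x^h}(w)=\beta\quad(1\le h\le H)\tag{3}$$
has a solution with $w[r]\in\mathrm{Acc}(r)$.

The existence of such a solution is a predicate $\mathrm{Sol}$ that can be decided in polynomial time, by one Gaussian elimination for each element of $\mathrm{Acc}(r)$. Letting the $x^h$ range over all points, we can write $\Psi(X)$ as
$$\forall I\ \exists\beta,\alpha\ \forall r,x^1,\dots,x^H\ \exists z\quad\mathrm{Sol}\ \vee\ \big(z\in\{x^1,\dots,x^H\}\wedge z\notin X\big).$$
After pushing negations to the literals, this is a quantified test of size polynomial in $|\xi|$ and $b$.

Given $X$, say that $I$ *determines* a position $u$ if the linear form $w(u)$ is a sum of some forms $w(u')$ with $u'\in I$ and at most $qB$ forms $f_x$ with $x\in X$. Say that $I$ determines $r$ if it determines all of $u_1(r),\dots,u_q(r)$.

**Lemma 5.4.** *If $X$ contains a fraction at least $2^{-b}$ of all points, then some set $I$ of at most $b+1$ positions determines more than half of the strings $r$.*

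*Proof.* Suppose not. Draw $r_1,\dots,r_B$ independently and uniformly, and start with $I=\emptyset$. At step $j$, if $|I|\le b+1$ and $I$ does not determine $r_j$, take the first undetermined position $u_i(r_j)$. Add it to $I$ and *select* the index $(j,i)$.

As long as $|I|\le b+1$, each step selects an index with probability at least $1/2$. By Hoeffding's inequality, fewer than $b+2$ indices are selected with probability at most $e^{-9(b+1)/4}<2^{-(b+1)}$.

Let $Y=\{\Lambda\mid(r_1,\dots,r_B,\Lambda)\in X\}$. Its expected density in $\mathbb F_2^{B\times q}$ is at least $2^{-b}$. So its density is at least $2^{-(b+1)}$ with probability at least $2^{-(b+1)}$. We can therefore fix $r_1,\dots,r_B$ such that $Y$ has at least this density and $b+2$ indices are selected.

The span of $Y$ has codimension at most $b+1$. It thus contains a non-zero $\Lambda$ supported on the selected indices, and $\Lambda$ is a sum of at most $qB$ elements of $Y$. For fixed $r_1,\dots,r_B$, the form $f_x$ depends linearly on the last component of $x$. Hence
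$$\sum_{(j,i):\ \Lambda_{j,i}=1}w(u_i(r_j))$$
is a sum of at most $qB$ forms $f_x$ with $x\in X$. The last position selected in this sum was then determined by the earlier ones, a contradiction. ∎

**Lemma 5.5.** *If $\xi\in L$, then $\chi(\Psi)\le2$. If $\xi\notin L$, then $\chi(\Psi)>2^b$.*

*Proof.* Let $w$ be a proof accepted on every $r$. For each $\beta$, the set $\{x\mid f_x(w)=\beta\}$ satisfies $\Psi$: take $\alpha_u=w(u)$, so that $w$ itself solves (3). These two sets cover all points.

Conversely, suppose that $\chi(\Psi)\le2^b$. Some set $X$ of density at least $2^{-b}$ then satisfies $\Psi$. Take $I$ from Lemma 5.4, and take $\beta$ and $\alpha$ from $\Psi(X)$.

For each position $u$ determined by $I$, fix one sum that witnesses this. Define $w^*(u)$ by evaluating the sum with $\alpha_{u'}$ in place of $w(u')$ and $\beta$ in place of each $f_x$. Set $w^*$ to $0$ elsewhere.

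Let $r$ be determined by $I$. The sums fixed for its $q$ positions involve at most $H$ points of $X$. Choose $x^1,\dots,x^H\in X$ to include them. Every solution $w$ of (3) then satisfies $w[r]=w^*[r]$, and one of these solutions is accepted on $r$. So $w^*$ is accepted on more than half of the strings $r$, and $\xi\in L$. ∎

*Proof of Theorem 5.1.* Take $b=|\xi|$ and apply Lemma 5.3 to $\Psi$, noting that $b\le\ell$. By Lemma 5.5, $\mathrm{adv}(\mathcal G)\le1$ if $\xi\in L$, and $\mathrm{adv}(\mathcal G)>|\xi|$ otherwise. Since $m$ is polynomial in $|\xi|$, we have $|\xi|\ge m^\delta$ for a fixed $\delta>0$ and all $|\xi|\ge2$. ∎

## 6 Conclusion

The cover number of the winning antichain measures how much Eve must be told about the number of her opponents. With semilinear constraints, asking whether one bit is enough raises the complexity from PSPACE to NEXP. On deterministic arenas, polynomial space gives the number of bits up to $\log m+O(1)$. Unless EXP = NEXP, even exponential time cannot reduce this error to $(1-\varepsilon)\log m$, nor achieve error $m^{o(1)}$ on non-deterministic arenas.

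We do not know whether the exponent in Theorem 5.1 can be taken arbitrarily close to $1$. It would also be natural to let Eve ask for her bits during the play.

## A Details on Section 3

We prove items 1 to 3 of Theorem 3.1. We use the following results of [7]: for finite unions of intervals, deciding whether $\mathbb N_{>0}$ is winning is in NP on deterministic arenas, and PSPACE-complete in general.

**Upper bounds.** The endpoints of the constraints cut $\mathbb N_{>0}$ into polynomially many intervals of equivalent numbers. Guess a partition of these intervals into at most $c$ groups. It remains to check that the union $K$ of each group is winning.

If all constraints are intervals, every knowledge reachable from $(v_0,K)$ is the intersection of $K$ with one of polynomially many intervals. The knowledge game is then solved in polynomial time.

For finite unions, add an initial vertex that sends $K$ to $v_0$ and its complement to $t$. This preserves determinism, and Eve wins the new game if and only if $K$ is winning. The check is thus in NP on deterministic arenas and in PSPACE in general.

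**PSPACE-hardness.** Given $\mathcal G$, shift all constraints by one, and let every enabled action send the number $1$ to $t$. Add an initial vertex with two actions. The first sends $1$ to $t$ and all other numbers to $\bot$. The second sends $1$ to $\bot$ and all other numbers to $v_0$. The new cover number is $\chi(\mathcal G)+1$, which is at most $2$ if and only if Eve wins $\mathcal G$.

**NP-hardness for deterministic arenas with intervals.** Consider a CNF formula with $\nu$ variables and clauses $C_1,\dots,C_J$, where $J\ge2$.

Reserve the numbers $1$ and $2$. Divide the next numbers into consecutive blocks $B_0,\dots,B_J$. Each block consists of $\nu$ pairs of consecutive numbers, and the two numbers of a pair are labeled $0$ and $1$. The pairs of $B_j$ stand for the variables, in increasing order if $j$ is even and in decreasing order otherwise. In $B_{j-1}\cup B_j$, the two outermost pairs therefore stand for the same variable, and so on inwards.

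The initial vertex has two actions $\theta\in\{0,1\}$. Action $\theta$ sends $1+\theta$ to $t$ and the other reserved number to $\bot$. For each $j\in[1,J]$ with $j\equiv\theta\pmod2$, it sends $B_{j-1}\cup B_j$ to a gadget $j$. It sends all remaining numbers to $t$.

Gadget $j$ works inwards in $\nu$ steps. At each step, Eve chooses a value $\beta$ for the variable of the two outermost remaining pairs. In both pairs, the number labeled $\beta\oplus\theta$ goes to $t$ and the other goes to $\bot$. The numbers between the pairs continue, and those outside go to $\bot$. The vertex remembers whether the values chosen so far satisfy $C_j$. If they do not after the last choice, all four numbers of the last step go to $\bot$.

Each interval sent to $t$ or $\bot$ passes through its own fresh vertex. Every constraint is then a single interval, and the arena is deterministic.

Suppose that the formula is satisfiable. Take one strategy for each first action, both playing the same satisfying assignment in all gadgets. In each *inner* block $B_1,\dots,B_{J-1}$, they beat complementary numbers of every pair. Every other number is sent to $t$ by one of the two first actions. So $\chi\le2$.

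Conversely, suppose that two strategies cover $\mathbb N_{>0}$. Because of the reserved numbers, their first actions differ. An inner block $B_j$ is handled by one of them in gadget $j$ and by the other in gadget $j+1$. Each beats at most one number per pair, so each beats exactly one, and not the same. They therefore play the same assignment in these two gadgets, and hence all gadgets use the same assignment. The last step of each gadget $j$ involves a pair of an inner block, so this assignment satisfies $C_j$. ∎

## B Details on Section 4

*Proof of Lemma 4.4.* Every weight is an integer multiple of $(pD)^{-R}$ between $1$ and $(1+\eta)^R$, so it has polynomially many bits. Assume first that we have oracle access to $\mu^j$.

Membership in the tree can be tested in polynomial space, by enumerating paths of length $D$ and numbers in $[1,N]$. Leaf values are computed exactly by summing over $k$. All values of $F$ lie between $1$ and $(|\Sigma||V|)^D|\mu^j|$.

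Evaluate $F$ depth-first, rounding each $p$-norm within a factor $1+\kappa$, where $\kappa=1/(10pD^2)$. As $p$ is polynomial, each rounding can be done by binary search on numbers with polynomially many bits. By monotonicity and homogeneity, every computed value is within a factor $(1+\kappa)^D$ of the true one.

Now enumerate the leaves in (2). Each product is at least $2^{-\mathrm{poly}}$, so it can be rounded within a factor $1+\kappa$ to a fixed polynomial number of binary places. The rounded products are added exactly. The result approximates $\gamma_k(\mu^j)$ within a factor $(1+\kappa)^{2pD^2+1}<2$.

Thus whether $k$ is marked in round $j$ is decided by a deterministic polynomial-space procedure with oracle access to $\mu^j$. An oracle call for $\mu^j_k$ is answered by recursively counting the earlier rounds in which $k$ was marked. The recursion has depth at most $R$, and each level uses polynomial space. The final condition is checked by enumerating all $k$ and all rounds. ∎
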